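# Choosing the Better Bandit Algorithm in a Single Run: Calibrated Interleaving and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An A/B experiment can rank two learning algorithms incorrectly whether it shares their data, separates their data, or also splits the catalog. Li, Wang and Wang conjectured that no experimental procedure preserves the sign of the global treatment effect (GTE) for all algorithms. We determine when a single experiment can do so on a large catalog with independent user–item match features. Our design, *calibrated interleaving*, splits the items at random and merges the algorithms' rankings after transforming each into a Poisson process. It has exactly no interference between groups and needs no extra users. Suppose each item is scored from its own history and is shown to any one user with probability at most $\delta$. Then a run on $T\ge1/\delta$ users estimates the per-user GTE with error $O(\sqrt\delta\,e^{O(\delta T)})$, for arbitrary scoring rules and reward distributions. We prove a lower bound of the same form against every experimental procedure. For this class of algorithms, reliable comparison is therefore possible up to $T\asymp\delta^{-1}\log(1/\delta)$ and impossible beyond. For logit versions of greedy, UCB and Thompson sampling, the exponential factor improves to a polynomial.

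## 1 Introduction

A platform that considers replacing its recommendation algorithm wants to know the GTE, the change in reward if the new algorithm served every user. When algorithms learn from feedback, each standard A/B design misrepresents that situation [2].

- With *shared data*, one algorithm benefits from exploration that the other pays for. This symbiosis bias can reverse the comparison [1].
- With *diverted data*, each algorithm trains only on its own users, so it learns more slowly than it would after launch.
- With *co-diversion*, both users and items are split. This restores the number of users per item, but each user chooses from a thinner catalog. In one production experiment, reducing the catalog share from 70% to 10% lowered completions of exploration content by 19% [3].

Li, Wang and Wang [1] conjecture that no procedure gets the sign right for every pair of algorithms. They also ask how to design an interleaved ranking together with a GTE estimator, and they name personalization as a missing part of their model. These problems lead to one question:

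> *Can a single experiment, using no more users than a deployment, tell us how each of several learning algorithms would perform with all the users and all the items?*

### 1.1 Overview of results

Co-diversion loses match quality because it assigns users to groups at random. Our design gives each recommendation slot to the group whose candidate is most unusually good for this user, by that group's own standard. With the right calibration, this selection offsets the loss from the thinner catalog.

The data of one group then have a distribution that does not depend on the other groups' algorithms (Theorem 1). The rescaled reward of each group estimates its algorithm's full-deployment value (Theorem 2). The bound allows nonstationary rewards, slates of several items and small treatment shares, and it assumes no smoothness or regret guarantee. The three standard designs all give the wrong sign on a simple instance covered by this theorem (Proposition 1).

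The bound grows exponentially in $\delta T$, and no procedure avoids this (Theorem 3). This establishes one precise form of the conjecture and locates, up to a constant factor, the horizon at which it becomes true. Standard algorithms react less to each observation as data accumulate. Under a logit model of personalization, we show that their error grows only polynomially, even when they also train a model shared across items (Theorem 4).

### 1.2 Related work

**Interference from shared data.** Brennan et al. [2] introduce symbiosis bias and show that diversion and co-diversion have biases of their own. Si [4] proposes reweighting the training data. Shen et al. [3] quantify the loss from catalog thinning under independent match qualities and show that, for heavy tails, it persists as the catalog grows. We make a similar independence assumption, add learning, and remove the loss asymptotically.

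**Replay designs.** Artificial Replay [5] reproduces two context-free bandit trajectories exactly. It uses between $T$ and $2T$ users, and $T+o(T)$ when both regrets are sublinear. Wen [6] treats contextual algorithms with i.i.d. users, counting reward queries while allowing further users to be screened. Both methods handle black-box algorithms. We restrict the algorithms, but use exactly $T$ users and allow linear regret and nonstationarity.

**Interleaving.** Counterfactual interleaving [7, 8, 9] merges treatment and control rankings and resolves conflicts over positions. Feedback loops can bias it [10]. Other work corrects item-side experiments with a fitted choice model [11], or characterizes valid interleaving procedures under choice models [12]. Our target is the value of an entire learning trajectory.

**Ideas we use.** With one slot, our merging rule is CDF-based scheduling from wireless communication [13], applied to groups of items. It is known there that one user's service does not depend on the other users' channel distributions. For slates we use the classical compensator time change [14]. Our couplings are in the spirit of propagation of chaos [15], and mean-field analysis of platform experiments appears in [16]. Our contribution is to show that this calibration reproduces full-deployment learning, and to determine how far any experiment can do so.

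## 2 Problem formulation

### 2.1 A personalized bandit

There are $K$ items and $T$ users. Each user arrives once and is shown an ordered slate of $m$ items. For user $t$ and item $k$, the platform observes a *match feature* $Z_{t,k}$. Showing the item in position $i$ yields a reward $Y_{t,k}(i)\in[0,1]$.

The vectors $(Z_{t,k},Y_{t,k}(1),\dots,Y_{t,k}(m))$ are independent across pairs $(t,k)$. Their laws may depend arbitrarily on $(t,k)$, which accommodates item qualities, observed user types and trends. The platform knows the laws of the features. It knows nothing about the laws of the rewards given the features.

Showing an item creates the record $(t,k,i,Z_{t,k},Y_{t,k}(i))$. The history $H_{t,k}$ is the set of records of item $k$ before time $t$.

### 2.2 Score algorithms

A *score algorithm* draws a fresh random seed $\xi_t$, computes
$$S_{t,k}=f_{t,k}(H_{t,k},Z_{t,k},\xi_t),$$
and shows the $m$ highest-scoring items in order. The functions $f_{t,k}$ need only be measurable. To exclude ties, we assume that
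$$F_{t,k}(s):=\mathbb P(S_{t,k}\le s\mid H_{t,k},\xi_t)$$
is always continuous in $s$. Computing $F_{t,k}$ requires no reward model.

The algorithm is *$\delta$-diffuse*, for $\delta<1$, if for every time, seed and tuple of histories, each item enters the slate with probability at most $\delta$. This property can come from the environment alone. Suppose each item is eligible for a user with probability at most $\delta/2$, and ineligible items get i.i.d. scores below all eligible ones. Then every rule for scoring eligible items is $\delta$-diffuse once $K\ge2m/\delta$.

### 2.3 Comparing two algorithms

A *deployment* of algorithm $\mathcal A$ runs it on all users and items. Let $V(\mathcal A)$ be its expected total reward divided by $T$, and let
$$\mathrm{GTE}=V(\mathcal A_1)-V(\mathcal A_2).$$
An *experimental procedure* is any adaptive, randomized rule that sees the features, chooses slates for the $T$ users, observes the resulting rewards, and outputs an estimate $\widehat{\mathrm{GTE}}$.

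We ask for the correct sign with high probability. Correctness in expectation is too weak for general procedures, because deploying one algorithm chosen by a coin flip already gives an unbiased estimate. The standard designs fail even the weaker requirement.

**Proposition 1.** *There are a constant $c>0$ and a sequence of stationary instances with $m=1$, $K\to\infty$ and $T=\Theta(K)$, each with two $(2/K)$-diffuse score algorithms, such that $\mathrm{GTE}\ge c$ while the expected difference in means is at most $-c$ under the 50–50 shared-data, data-diverted and co-diverted designs.*

Appendix A.2 gives the example, which compares an optimistic algorithm with a greedy one on new items.

## 3 Calibrated interleaving

### 3.1 The design

Fix algorithms $\mathcal A_1,\dots,\mathcal A_J$ with $J\ge2$, and positive shares $p_1,\dots,p_J$ summing to one. Write $a\vee b=\max\{a,b\}$.

> **Algorithm 1 (calibrated interleaving).** Assign each item independently to group $A_j$ with probability $p_j$. For each user $t$:
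>
> 1. Algorithm $\mathcal A_j$ scores the items in $A_j$, using its own independent seed.
> 2. Each $k\in A_j$ receives the calibrated rank
> $$\gamma_{t,k}=-\frac1{p_j}\sum_{l\in A_j}\log F_{t,l}(S_{t,k}\vee S_{t,l}).$$
> 3. Show the $m$ entries of smallest calibrated rank, in increasing order, and update their histories.
>
> Output $\widehat V_j=(\text{total reward of the items in }A_j)/(p_jT)$ and $\widehat{\mathrm{GTE}}=\widehat V_1-\widehat V_2$.

To cover very small groups, continue each group's list of ranks with blank entries, at independent exponential spacings of rate $p_j$. A blank earns nothing and can be shown only if its group has fewer than $m$ items.

The rank $\gamma_{t,k}$ estimates the position that item $k$ would hold if its algorithm ran the whole catalog. For intuition, take $m=1$ and let $G_j=\prod_{l\in A_j}F_{t,l}$. Under co-diversion, a user of group $j$ receives a score with distribution function $G_j$. Under Algorithm 1, a user served by group $j$ receives a score with distribution function $G_j^{1/p_j}$. This is the law of the best score in a catalog holding $1/p_j$ copies of each item of $A_j$.

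### 3.2 Absence of interference

The *reference experiment* for group $j$ runs Algorithm 1 on $A_j$ alone. At each step, it replaces the other groups' ranks by a fresh Poisson process of rate $1-p_j$ on $(0,\infty)$.

**Theorem 1.** *Condition on the partition. The $mT$ slots go to the groups independently, with probabilities $p_1,\dots,p_J$. The records of group $j$ have exactly the same joint law as in its reference experiment. In particular, this law does not depend on the other algorithms. Both statements remain true if scores also depend on all past records of the item's own group.*

The proof is in Appendix A.3. Thus no algorithm can free ride on another, or win traffic by inflating its scores.

## 4 Two regimes: when a single run suffices and when it cannot

### 4.1 Sign preservation

Our main result compares each group with the full deployment of its algorithm.

**Theorem 2.** *If $\mathcal A_j$ is a $\delta$-diffuse score algorithm, then on every instance*
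$$\mathbb E\big|\widehat V_j-V(\mathcal A_j)\big|\le\varepsilon_j:=20\,m^{5/2}\,e^{6m^2\delta T}\sqrt{\frac{\delta+1/T}{p_j}}.$$
*Hence, if $\mathcal A_1$ and $\mathcal A_2$ are both $\delta$-diffuse, $\widehat{\mathrm{GTE}}$ has the wrong sign with probability at most $(\varepsilon_1+\varepsilon_2)/|\mathrm{GTE}|$.*

See Appendix A.4 for the proof. For fixed $m$, $\delta=O(1/K)$ and $T=\Theta(K)$, as in Proposition 1, the error is $O(1/\sqrt{p_jK})$. This is the usual error from sampling $p_jK$ items. The exponent does not involve $p_j$, so the result also applies at small treatment shares.

The experiment's own reward per user is $\sum_jp_j\widehat V_j$, which is close to $\sum_jp_jV(\mathcal A_j)$. In this regime, users therefore bear no asymptotic cost of isolation.

The proof uses the fact that a deployment is independent of the partition. Whatever state the deployment reaches, $A_j$ is a random sample of its items, so the competition within $A_j$ predicts the competition from outside. It remains to control how the resulting small errors spread through learning.

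### 4.2 Unavoidable sign violation

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $m=1$, $\delta\le c$ and $T\ge C/\delta$. There are a catalog, two $\delta$-diffuse score algorithms, and two instances with the same feature laws on which $\mathrm{GTE}=g$ and $\mathrm{GTE}=-g$, where*
$$g\ge c\min\big\{1,\ \sqrt\delta\,e^{c\delta T}\big\}.$$
*Every experimental procedure misses the sign with probability at least $c$ on one of the two instances.*

The construction, in Appendix A.5, passes a barely detectable difference in rewards through successive generations of items. Competition multiplies the difference at each generation.

For $m=1$ and $T\ge C/\delta$, Theorems 2 and 3 show that the minimax expected error over $\delta$-diffuse score algorithms has order
$$\min\big\{1,\ \sqrt\delta\,e^{\Theta(\delta T)}\big\}.$$
If $\delta T\le\frac1{24}\log(1/\delta)$, Algorithm 1 with equal shares has error $O(\delta^{1/4})$ for every pair. If $\delta T$ exceeds a large multiple of $\log(1/\delta)$, no procedure can reliably find the sign, even of an effect of constant size.

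## 5 Longer horizons for standard algorithms

Let $m=1$ and let the features $Z_{t,k}$ be standard Gumbel variables, as in the multinomial logit model. Rewards may still depend arbitrarily on $t$, $k$ and $Z_{t,k}$. Consider scores
$$S_{t,k}=u_{t,k}(H_{t,k},\theta_t,\xi_t)+Z_{t,k},$$
where $\theta_t$ is a parameter shared by all items, in a Euclidean space of any dimension. We call the algorithm *$L$-stable* if the following hold.

- **(S1)** Each $u_{t,k}$ takes values in $[0,L]$ and is $L$-Lipschitz in $\theta$.
- **(S2)** If $h'$ is $h$ with one record added, then $\mathbb E_\xi|u_{t,k}(h',\theta,\xi)-u_{t,k}(h,\theta,\xi)|\le L/(1+|h|)$.
- **(S3)** From a fixed $\theta_1$, the update is $\theta_{t+1}=\theta_t+g_t(\theta_t,r_t)/(K+t)$, where $r_t$ is the new record. The map $g_t$ has norm at most $L$ and is $L$-Lipschitz in $\theta$.

For example, let $u_{t,k}$ be a bounded nonnegative affinity plus a fixed positive multiple of one of the following indices, where $n=|h|$.

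- *Greedy* uses the regularized mean $(\frac12+\sum y)/(1+n)$. Its *$\epsilon$-greedy* variant sets all indices to zero on exploration steps.
- *UCB* adds the bonus $\min\{1,\sqrt{c_t/(1+n)}\}$, for any schedule $c_t\ge0$.
- *Thompson sampling*, for binary rewards, uses a uniformly random quantile of the Beta posterior.

One record changes the mean or the bonus by at most $1/(n+2)$. It moves all Beta quantiles in the same direction, so their mean absolute change equals the change in the posterior mean. Hence all these algorithms satisfy (S2).

In the experiment, each group keeps its own parameter and updates it on its own records, with the step multiplied by $1/p_j$.

**Theorem 4.** *For every $L$ there is a constant $C$ such that, if $\mathcal A_j$ is $L$-stable and $T\ge K$, then on every instance*
$$\mathbb E\big|\widehat V_j-V(\mathcal A_j)\big|\le\frac{C\,(1+T/K)^C}{\sqrt{p_jK}}.$$

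Appendix A.6 contains the proof. For fixed shares, the design thus remains consistent with up to $K^c$ users per item, for some $c=c(L)>0$.

## 6 Discussion

On a large personalized catalog, one experiment can give each algorithm both the feedback per item and the match quality of a full launch. For arbitrary score algorithms, the remaining obstacle is that a deployment can amplify small perturbations, and no design overcomes it.

**Limitations.** Since $\delta\ge m/K$, the error bounds say nothing about the fixed-$K$ setting of [1]. We assume that match features are independent across items given the observed user type, with known laws. Appendix A.4 bounds the effect of imperfect calibration. An item's reward may depend on its position but not on the rest of the slate. We have not optimized the constants.

**Open problems.** Low-dimensional embeddings make match features strongly dependent, and it is unclear what should replace our calibration in that case. It would also be useful to extend Theorem 4 to slates, and to find conditions under which its bound is uniform in $T$.

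## A Proofs

### A.1 Preliminaries

For independent scores $S_l$ with continuous distribution functions $F_l$, and a set $B$ of items, write
$$\lambda_l=-\log F_l,\qquad\Lambda_B(s)=\sum_{l\in B}\lambda_l(s\vee S_l).$$
Both functions are nonincreasing.

**Lemma 1 (time change).** *Let $s_1>\dots>s_n$ be the scores in $B$. Let $\Pi$ consist of the points $\Lambda_B(s_i)$, continued by independent unit exponential spacings, and let $\Pi(x)$ count its points in $[0,x]$. Then $\Pi$ is a unit-rate Poisson process. For each fixed $s$, almost surely*
$$\#\{l\in B:S_l>s\}=\Pi(\Lambda_B(s)).$$
*Given $(S_l\vee s)_{l\in B}$, the distance from $\Lambda_B(s)$ to the next point of $\Pi$ is unit exponential.*

*Proof.* Condition on $(S_l\vee s)_{l\in B}$, and suppose that $i$ scores exceed $s$. The first $i$ points are at most $\Lambda_B(s)$.

If $i<n$, the remaining scores are independent with distribution functions $F_l/F_l(s)$ on $(-\infty,s]$. Their maximum $s_{i+1}$ has the continuous distribution function $G=\prod F_l/F_l(s)$, with the product over the remaining items. So $\Lambda_B(s_{i+1})-\Lambda_B(s)=-\log G(s_{i+1})$ is unit exponential. If $i=n$, then $\Lambda_B(s)=\Lambda_B(s_n)$ and the next spacing is an added one. This proves the last two claims.

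Repeat the computation with $s=s_i$, where $s_0=\infty$, given the identities and scores of the top $i$ items. It shows that successive spacings are independent unit exponentials. ∎

Below, $A$ is the group under study, $p$ is its share, and $W_k=\mathbf 1\{k\in A\}$. In a deployment, let $n_k$ and $y_k$ be the number of records and the total reward of item $k$, and let $\overline V=\sum_ky_k/T$.

**Lemma 2 (sampling).** *Suppose a deployment is independent of $W$ and, given the past, shows each item with probability at most $\delta$. Then $\mathbb E\sum_kn_k^2\le mT(1+\delta T)$ and*
$$\mathbb E\Big|\frac1{pT}\sum_kW_ky_k-\overline V\Big|\le\sqrt{\frac{m(\delta+1/T)}p}.$$

*Proof.* Two different slates share at most $m\delta$ items in expectation, which gives the first bound. Given the deployment, $\sum_k(W_k/p-1)y_k$ has mean zero and variance at most $\sum_kn_k^2/p$. ∎

### A.2 Proof of Proposition 1

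Fix a small $d>0$ with $1/d$ an integer. Let $n$ be a multiple of 4 and let $T=4n/d$. There are $n$ established items with reward $1/2$. There are also $n$ new items, of which a quarter have reward 1 and the rest have reward 0. Each new item is eligible for each user independently with probability $d/n$.

Established items get uniform scores in $[0,1]$. A new item gets a uniform score in $[2,3]$ if it is eligible and *accepted*, and in $[-2,-1]$ otherwise. The optimistic algorithm $\mathcal A_1$ accepts an item unless its history contains a reward of 0. The greedy algorithm $\mathcal A_2$ starts from the prior mean $1/4$ and accepts an item only if its history contains a reward of 1. Both are $(1/n)$-diffuse. In each design, users are assigned by fair coins and each group's total reward is divided by $T/2$.

Measure rewards relative to $1/2$. First pretend that every eligible, accepted item is shown. This alters an item's records only if one of its $Q$ eligible users has another eligible new item. Given $Q$, that has probability at most $Qd$. The expected error is therefore at most $d\,\mathbb EQ^2\le20d$ per item, or $O(d^2)$ per user.

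With Poisson$(x)$ opportunities, the optimistic algorithm gains on average
$$f(x)=\tfrac18\big(x-3(1-e^{-x})\big)$$
per new item. Note that $f(4)>0>f(2)$. The greedy algorithm alone never shows a new item. Thus, up to $O(d^2)+o(1)$, the GTE is $\frac d4f(4)$, the data-diverted mean is $\frac d2f(2)$, and the co-diverted mean is $\frac d4f(2)$.

With shared data, an item's first showing is by $\mathcal A_1$ and gains $-1/4$ on average. Afterwards the two algorithms treat the item identically. The mean is therefore $-\frac d8(1-e^{-2})+O(d^2)+o(1)$. Take $d$ small and then $n$ large. ∎

### A.3 Proof of Theorem 1

Condition on the partition, the past and the current seeds. By Lemma 1, the ranks of group $j$, including blanks, form a Poisson process of rate $p_j$. Different groups use independent features, so these processes are independent. The successive points of their superposition have independent labels with probabilities $p_j$. This conditional law does not depend on the past, which proves the first claim.

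Under the same conditioning, the other groups together form a Poisson process of rate $1-p_j$, independent of the features and rewards in $A_j$. So group $j$ has the same transition law as in its reference experiment. Induction on $t$ proves the second claim. The argument is unchanged if scores use the whole past of their own group. ∎

### A.4 Proof of Theorem 2

**Coupling.** Let $B=[K]\setminus A$ and $q=(1-p)/p$. Run a deployment independently of $W$. At time $t$, let $\Pi$ be the process that Lemma 1 builds from the deployment's scores in $B$.

Run the reference experiment with the same seeds, and the same features and potential rewards on $A$. Use the points of $\Pi$, divided by $1-p$, as the competing ranks. Let $\mathcal G$ be generated by $W$, the past of both systems and $\xi_t$. Given $\mathcal G$, the process $\Pi$ is unit Poisson and independent of the current data on $A$. So the reference experiment has the correct law, and by Theorem 1 it suffices to analyze it.

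Primes mark quantities in the experiment, and we drop the index $t$ where possible. By Lemma 1, the positions of $k\in A$ in the two full rankings are
$$P_k=\#\{l\in A:S_l\ge S_k\}+\Pi(\Lambda_B(S_k)),\qquad P'_k=\#\{l\in A:S'_l\ge S'_k\}+\Pi(q\Lambda'_A(S'_k)).$$
Let $\mathcal D_t\subseteq A$ be the set of items whose histories differ before time $t$. Let $M_t$ count the items $k\in A$ with $P_k\ne P'_k$ and $\min\{P_k,P'_k\}\le m$. Then
$$|\mathcal D_{t+1}|\le|\mathcal D_t|+M_t,\qquad\Big|pT\,\widehat V-\sum_kW_ky_k\Big|\le\sum_tM_t.\tag{1}$$

**Reducing to demotions.** Call $k\in A$ *demoted* if $P_k\le m$ and $P'_k>P_k$. Let $M_t^\downarrow$ count these items.

Fix $i\le m$. The deployment is independent of $W$, so $\mathbb E\#\{k\in A:P_k\le i\}=pi$. In the experiment, each slot goes to $A$ with probability $p$, so $\mathbb E\#\{k\in A:P'_k\le i\}\le pi$. Subtracting gives
$$\mathbb E\#\{k\in A:P'_k\le i<P_k\}\le\mathbb E\#\{k\in A:P_k\le i<P'_k\}\le\mathbb EM_t^\downarrow.$$
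An item counted in $M_t$ that is not demoted appears on the left for $i=P'_k$. Hence
$$\mathbb EM_t\le(m+1)\,\mathbb EM_t^\downarrow.\tag{2}$$

**Decomposing the causes of a demotion.** Let $R$ be the $m$-th largest deployment score, and let $R_{-l}\le R$ be the $m$-th largest after removing item $l$. Apply diffuseness to the deployment's histories with $H_l$ replaced by $H'_l$. This gives
$$\mathbb P(S'_l\ge R_{-l}\mid\mathcal G)=\mathbb E[1-F'_l(R_{-l})\mid\mathcal G]\le\delta.\tag{3}$$

Given $\mathcal G$, the items of $\mathcal D_t$ account for at most $\delta|\mathcal D_t|$ expected demotions. By (3), the event that some $l\in\mathcal D_t$ has $S'_l\ge R$ accounts for at most $m\delta|\mathcal D_t|$ more.

Outside this event, consider $k\in A\setminus\mathcal D_t$ with $P_k\le m$. Then $S'_k=S_k$, the first term of $P'_k$ is at most that of $P_k$, and
$$\Lambda'_A(S_k)\le\Lambda_A(S_k)+\sum_{l\in\mathcal D_t}\lambda'_l(S_k).$$
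Define
$$e_k=q\Lambda_A(S_k)-\Lambda_B(S_k)=\sum_{l=1}^K\Big(\frac{W_l}p-1\Big)\lambda_l(S_k\vee S_l),\qquad\psi(s)=1-\prod_{l\in\mathcal D_t}F'_l(s)^q.$$
A demotion of $k$ requires a point of $\Pi$ after $\Lambda_B(S_k)$ and within distance $x=|e_k|+q\sum_{l\in\mathcal D_t}\lambda'_l(S_k)$ of it.

Condition on $\mathcal G$, the features in $A$, and $(S_l\vee S_k)_{l\in B}$. These determine $P_k$ and $x$. By Lemma 1, such a point exists with probability $1-e^{-x}\le\psi(S_k)+\min\{1,|e_k|\}$. Therefore
$$\mathbb EM_t^\downarrow\le(m+1)\delta\,\mathbb E|\mathcal D_t|+\underbrace{\mathbb E\sum_{k:S_k\ge R}W_k\psi(S_k)}_{I_1}+\underbrace{\mathbb E\sum_{k:S_k\ge R}W_k\min\{1,|e_k|\}}_{I_2}.\tag{4}$$

**Bounding $I_1$.** Let $\nu_k(\cdot)=\mathbb P(S_k\ge R,\ S_k\in\cdot\mid\mathcal G)$. These measures depend only on the deployment, so they are independent of $W$. Their masses $w_k$ satisfy $w_k\le\delta$ and $\sum_kw_k=m$. We have
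$$I_1=\mathbb E\Big[p\sum_k\int\psi\,d\nu_k\Big]+\mathbb E\Big[\sum_k(W_k-p)\int\psi\,d\nu_k\Big].$$
The function $\psi$ is nonincreasing, and $1-y^q\le(1-y)/p$ on $[0,1]$. So by (3), the first term is at most
$$m\,\mathbb E\sum_{l\in\mathcal D_t}(1-F'_l(R))\le m\delta\,\mathbb E|\mathcal D_t|.$$

In the second term, $\psi$ depends on $W$. However, it is always a mixture of indicators of half-lines, with total weight at most one. The term is therefore at most $\mathbb E\sup_s|\sum_k(W_k-p)\nu_k((-\infty,s))|$.

Given the measures, draw $X_k\sim\nu_k/w_k$ independently of $W$, omitting items with $w_k=0$. Apply Jensen's inequality, and then Doob's $L^2$ inequality to the partial sums taken in increasing order of $X_k$. This bounds the term by
$$\mathbb E\sup_s\Big|\sum_k(W_k-p)w_k\mathbf 1\{X_k<s\}\Big|\le2\sqrt{pm\delta}.$$

**Bounding $I_2$.** Let $G$ be the distribution function of $R$ given $\mathcal G$. It is continuous, so $U=G(R)$ is uniform. For all $l$ and $s$,
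$$\delta\ge\mathbb P(S_l>s,\ R_{-l}\le s\mid\mathcal G)\ge(1-F_l(s))\,G(s).$$
Put $\beta=2\delta/U$ and $\Gamma=\Lambda_{[K]}(R)$. Both depend only on the deployment.

Suppose $\beta\le1$. Then $1-F_l(R)\le\beta/2\le1/2$, so $\lambda_l(R)\le\beta$ for every $l$. If $S_k\ge R$, the numbers $\lambda_l(S_k\vee S_l)$ are thus at most $\beta$ and sum to at most $\Gamma$. Fix the deployment and average over $W$, treating the term $l=k$ separately:
$$\mathbb E_W\big[W_k\min\{1,|e_k|\}\big]\le p\Big(\min\{1,\beta/p\}+\sqrt{\beta\Gamma/p}\Big)\le\sqrt{p\beta}\,(1+\sqrt\Gamma).$$
The final bound also holds when $\beta>1$, since the left side is at most $p$.

By Lemma 1, $\Gamma$ is a sum of $m$ independent unit exponentials, so $\mathbb E\Gamma^2\le2m^2$. Hölder's inequality gives
$$\mathbb E\sqrt{\Gamma/U}\le(\mathbb E\Gamma^2)^{1/4}(\mathbb EU^{-2/3})^{3/4}\le54^{1/4}\sqrt m.$$
Together with $\mathbb EU^{-1/2}=2$, this yields $I_2\le7m\sqrt{mp\delta}$.

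**Combining the terms.** By (2) and (4),
$$\mathbb EM_t\le6m^2\delta\,\mathbb E|\mathcal D_t|+18m^{5/2}\sqrt{p\delta}.\tag{5}$$
Since $\mathcal D_1$ is empty, (1) and induction give $\mathbb EM_t\le18m^{5/2}\sqrt{p\delta}\,(1+6m^2\delta)^{t-1}$. By (1) and Lemma 2,
$$\mathbb E|\widehat V-\overline V|\le19m^{5/2}e^{6m^2\delta T}\sqrt{(\delta+1/T)/p}.\tag{6}$$

**Concentration of the deployment.** Consider two deployments whose randomness differs only at user $t$. Immediately afterwards, at most $2m$ histories differ.

At a later step with $D$ differing histories, the new records agree unless one of these $D$ items enters one of the two slates. This has probability at most $2\delta D$. When it happens, at most $2m$ more histories differ, and the rewards differ by at most $m$. The expected difference in total reward is therefore at most
$$m+\sum_{i=0}^{T-1}2m\delta\cdot2m(1+4m\delta)^i\le me^{4m\delta T}.$$
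This bounds each increment of the Doob martingale of $T\overline V$. Hence $\mathbb E|\overline V-V|\le me^{4m\delta T}/\sqrt T$. Adding (6) proves the error bound, and Markov's inequality gives the statement about signs. ∎

**Remark (imperfect calibration).** Suppose that, given any past, the implemented slate differs from the one prescribed by Algorithm 1 with probability at most $\eta$. Couple the prescribed slate as above. A deviation affects at most $2m$ items, which adds $2m\eta$ to (5). The bound of Theorem 2 then increases by at most $2m\eta\,e^{6m^2\delta T}/p_j$.

### A.5 Proof of Theorem 3

**An unstable map.** Put $n=\lceil6/\delta\rceil$, $b=e\log8<6$, and $\phi(x)=\exp(-8e^{-bx})$. The map $\phi$ is increasing and fixes $x^*=1/e$, where $\phi'(x^*)=\log8>2$. Fix $h\in(0,0.1)$ such that $\phi'\ge2$ on $[x^*-h,x^*+h]$.

For a large constant $C_1$, let $a_r=(3/2)^rC_1/\sqrt n$. Let $\ell$ be the largest integer with $a_\ell\le h$ and $16n(\ell+1)\le T$. The hypotheses on $\delta$ and $T$ ensure $\ell\ge0$. By maximality, either $a_\ell>2h/3$ or $\ell>T/(16n)-2$. Thus
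$$a_\ell\ge c\min\{1,\sqrt\delta\,e^{c\delta T}\}.\tag{7}$$

**The construction.** Stages $0,\dots,\ell$ have $8n$ users each. Stage $\ell+1$ has the remaining $T'\ge T/2$ users. There are generations $0,\dots,\ell+1$ of $n$ items each, and $n$ benchmark items. Features are uniform on $[0,1]$ and independent of rewards.

Rewards are Bernoulli$(\mu)$ for generation 0 in stage 0. They equal 1 for generation $\ell+1$ in stage $\ell+1$, a constant $v$ for benchmark items, and 0 otherwise.

An item of generation 0 is *active* if it earned no reward in stage 0. An item of generation $r\ge1$ is active if it was never shown in stage $r$. In stage $r$, algorithm $\mathcal A_1$ uses the features to produce these scores:

- items of generation $r$ score uniformly in $[0,1]$;
- each active item of generation $r-1$, with probability $1-e^{-b/n}$, scores uniformly in $[2,3]$;
- all remaining scores are uniform in $[-2,-1]$.

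Algorithm $\mathcal A_2$ shows a uniformly random benchmark item, so $V(\mathcal A_2)=v$. Both are $\delta$-diffuse score algorithms.

Define the two instances by $e^{-8\mu_\pm}=x^*\pm2a_0$. Then $\mu_+<\mu_-$ and $\mu_\pm=1/8+O(n^{-1/2})$.

**Amplification.** Deploy $\mathcal A_1$, and let $x_r$ be the active fraction of generation $r\le\ell$. Put $z_0=\mu$, and $z_r=e^{-bx_{r-1}}$ for $r\ge1$. Given the earlier stages, each user of stage $r$ independently picks a uniform item of generation $r$ and deactivates it with probability $z_r$.

So $x_r$ has conditional mean $(1-z_r/n)^{8n}=e^{-8z_r}+O(1/n)$. Its conditional variance is at most $1/n$, because the activity indicators are negatively correlated. Hence $\mathbb E(x_r-e^{-8z_r})^2\le C_0/n$ for a universal constant $C_0$.

By Markov's inequality, the event that $|x_r-e^{-8z_r}|\le a_r/3$ for all $r\le\ell$ fails with probability at most
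$$\frac{9C_0}{C_1^2}\sum_{r\ge0}(4/9)^r\le\frac14,$$
once $C_1$ is large. On this event, under $\mu_+$, we have $x_0\ge x^*+a_0$. Moreover, $x_{r-1}\ge x^*+a_{r-1}$ implies
$$x_r\ge\phi(x^*+a_{r-1})-a_r/3\ge x^*+2a_{r-1}-a_r/3=x^*+a_r.$$
Thus $x_\ell^+\ge x^*+a_\ell$ with probability at least $3/4$. Symmetrically, $x_\ell^-\le x^*-a_\ell$ with probability at least $3/4$.

Couple the two chains by giving each user the same item and the same uniform variable to compare with $z_r$. By induction, $x_r^+\ge x_r^-$ for all $r$. Also $x_\ell^+-x_\ell^-\ge2a_\ell$ with probability at least $1/2$. The values of $\mathcal A_1$ are
$$V_\pm=\frac{8n\mu_\pm+T'\,\mathbb Ee^{-bx_\ell^\pm}}T,$$
so $V_--V_+\ge\frac12be^{-b}a_\ell$. Set $v=(V_-+V_+)/2$ in both instances. The two GTEs are then $\pm g$ with $g=(V_--V_+)/2$, and (7) gives the claimed size.

**Indistinguishability.** Let $\mathbb P_\pm$ be the laws of the transcript of any procedure. The instances differ only in the rewards of the first $8n$ users. By the chain rule for relative entropy,
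$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le8n\,\frac{(\mu_+-\mu_-)^2}{\mu_-(1-\mu_-)}=O(1).$$
The Bretagnolle–Huber inequality [17, Theorem 14.2] states that $\mathbb P_+(E)+\mathbb P_-(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}$ for every event $E$. Apply it to $E=\{\widehat{\mathrm{GTE}}\ge0\}$. ∎

### A.6 Proof of Theorem 4

All constants depend only on $L$. Write $\sigma_t=1+t/K$ and $\sigma=\sigma_T$. An integer $a=a(L)\ge1$ is chosen below.

By Theorem 1, $\mathbb E[\widehat V\mid W]\le1$, so the expected error given $W$ is at most 2. We may therefore assume $\sigma^{4a}\le pK$. By Chebyshev's inequality, the event
$$pK/2\le|A|\le2pK$$
fails with probability at most $4/(pK)$. Its complement contributes at most $8/(pK)$ to the error, so we work on this event.

**Coupling.** Given the past and the seed, put
$$\pi_k=\frac{e^{u_k}}{\sum_{l=1}^Ke^{u_l}},\qquad\pi'_k=\frac{p\,e^{u'_k}}{\sum_{l\in A}e^{u'_l}}\quad(k\in A).$$
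The variables $e^{-Z_{t,k}}$ are unit exponential. So the deployment shows item $k$ with $e^{-Z_{t,k}}\in dz$ with probability $e^{-z/\pi_k}dz$. In the experiment, $k$ leads its group with $e^{-Z_{t,k}}\in dz$ with probability $e^{-pz/\pi'_k}dz$. Its calibrated rank is then $z/\pi'_k$, which wins with probability $e^{-(1-p)z/\pi'_k}$. The product is $e^{-z/\pi'_k}dz$.

For each $k\in A$, one of these two densities dominates the other. Use the same seed in both systems, couple the outcomes maximally, and use the same reward when item and feature agree. Then item $k$ receives a *common* record with probability $\min\{\pi_k,\pi'_k\}$. It receives an *unmatched* record, in exactly one system, with probability $|\pi_k-\pi'_k|$. Otherwise it receives nothing. The deployment's transition law does not involve $W$ or the experiment, so the deployment is independent of $W$.

**One-step bounds.** For $k\in A$, define
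$$D_k=|H_k\triangle H'_k|,\qquad N_k=|H_k\cup H'_k|,\qquad\rho_k=\frac{D_k}{1+N_k}.$$
Write $\langle\cdot\rangle$ for the average over $k\in A$. Let $\mathcal F_t$ be generated by $W$ and the past of both systems. Passing through $H_k\cap H'_k$ one record at a time, (S1) and (S2) give
$$\mathbb E_\xi|u_k-u'_k|\le L\min\Big\{1,\frac{D_k}{1+N_k-D_k}\Big\}+L\|\theta_t-\theta'_t\|\le2L\rho_k+L\|\theta_t-\theta'_t\|.$$

Both $\pi_k$ and $\pi'_k$ lie in $[\kappa/K,\,2e^L/K]$, where $\kappa=e^{-L}/2$. Both normalizers $\sum_le^{u_l}$ and $p^{-1}\sum_{l\in A}e^{u'_l}$ are at least $K/2$. Comparing logarithms yields
$$|\pi_k-\pi'_k|\le\frac CK\Big(|u_k-u'_k|+\langle|u-u'|\rangle+\frac1K\Big|\sum_l\Big(\frac{W_l}p-1\Big)e^{u_l}\Big|\Big).$$
Let $\eta_t$ be the conditional mean, given $\mathcal F_t$, of the last term in the parentheses. The deployment is independent of $W$, so $\mathbb E\eta_t\le e^L/\sqrt{pK}$.

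Put $x_t=\min\{1,\langle\rho\rangle+\|\theta_t-\theta'_t\|+\eta_t\}$, and note that $x_t\ge\langle\rho\rangle$. For a constant $C_1$,
$$\mathbb P(k\text{ gets an unmatched record}\mid\mathcal F_t)\le\frac{C_1}K(\rho_k+x_t),\qquad\mathbb P(k\text{ gets a common record}\mid\mathcal F_t)\ge\frac\kappa K.\tag{8}$$
Choose $a=\lceil C_1/\kappa\rceil$.

**The potential.** Let $k_s$ be the item that the deployment shows at time $s$. Define
$$\zeta_t=\sum_{s<t}\Big(\frac{W_{k_s}}p-1\Big)\frac{g_s(\theta_s,r_s)}{K+s},\qquad\Delta_t=\theta'_t-\theta_t-\zeta_t.$$
Group the sum by item and apply Lemma 2 with $\delta=e^L/K$. This gives $\mathbb E\|\zeta_t\|^2\le C\sigma^2/(pK)$. Now set
$$\omega_k=1+\Big(\frac{\sigma_t}{1+N_k}\Big)^a,\qquad\Phi_t=\langle D\omega\rangle+\sigma_t\|\Delta_t\|.$$
Since $y\le1+y^a$ for $y\ge0$, we have $\sigma_t\rho_k\le D_k\omega_k$. Hence
$$x_t\le\Phi_t/\sigma_t+\|\zeta_t\|+\eta_t.\tag{9}$$

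**Bounding the average weight.** Let $n_{t,k}\le N_k$ be the deployment's count for item $k$ before time $t$. Each item is shown with conditional probability at least $\kappa/K$. So these counts dominate multinomial counts $n^*_k$ with $t-1$ trials and cell probabilities $\kappa/K$. The binomial formula gives
$$\mathbb E\frac1{(n_k^*+1)\cdots(n_k^*+a)}\le\Big(\frac K{\kappa t}\Big)^a.$$
Therefore $\mathbb E(1+n_k^*)^{-a}\le\min\{1,a!(K/\kappa t)^a\}\le C\sigma_t^{-a}$.

Multinomial counts are negatively associated, and Hoeffding's inequality holds for sums of bounded decreasing functions of the individual counts [18]. So, for a suitable constant $C_2\ge1$, the variable
$$O_t=\Big(1+\frac1{|A|}\sum_{k\in A}\Big(\frac{\sigma_t}{1+n_{t,k}}\Big)^a-C_2\Big)_+$$
is nonzero with probability at most $\exp(-2|A|/\sigma^{2a})$, given $W$. It is also at most $\sigma^a$. Using $\sigma^{4a}\le pK$, we obtain
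$$\langle\omega\rangle\le C_2+O_t,\qquad\mathbb E[O_t^2\mid W]^{1/2}\le(pK)^{1/4}e^{-\sqrt{pK}/2}\le\frac C{pK}.\tag{10}$$

**Drift of the potential.** First hold $\sigma_t$ fixed. An unmatched record raises $D_k(1+N_k)^{-a}$ by at most $(2+N_k)^{-a}$. A common record lowers it by at least $a\rho_k(2+N_k)^{-a}$. By (8) and the choice of $a$, its expected increase is at most $(C_1/K)\,x_t(1+N_k)^{-a}$. Adding the expected increase of $D_k$ itself, we find that $\langle D\omega\rangle$ increases in expectation by at most
$$\frac{C_1}K\big(\langle\rho\rangle+x_t\langle\omega\rangle\big)\le\frac{2C_1}K\,x_t\langle\omega\rangle.$$

Next consider $\Delta_t$. A common record occurs with probability at most $p$, and changes $\Delta_t$ by at most $2Lx_t/(p(K+t))$ in norm. Each unmatched record changes it by at most $L/(p(K+t))$. By (8), the expected number of unmatched records is at most $4C_1px_t$. So $\sigma_t\|\Delta_t\|$ increases in expectation by at most $Cx_t/K$.

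Finally, replacing $\sigma_t$ by $\sigma_{t+1}$ multiplies the potential by at most $(1+1/(K+t))^a$. Combining these bounds with (9), (10) and $x_t\le1$ gives
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\le\Big(1+\frac C{K+t}\Big)\Phi_t+\frac CK\big(\|\zeta_t\|+\eta_t+O_t\big).\tag{11}$$
We have $\Phi_1=0$ and $\prod_{t\le T}(1+C/(K+t))\le\sigma^C$. Hence, on our event for $|A|$, the expectation of $\Phi_{T+1}$ is at most $C\sigma^C/\sqrt{pK}$.

The total rewards of $A$ in the two systems differ by at most $\sum_{k\in A}D_k\le2pK\Phi_{T+1}$. Divide by $pT$, and use Lemma 2 and $T\ge K$, to get
$$\mathbb E|\widehat V-\overline V|\le C\sigma^C/\sqrt{pK}.\tag{12}$$

**Concentration of the deployment.** Let $\mathcal E_t$ be generated by the first $t$ steps of a deployment, and let $X_t=\mathbb E[T\overline V\mid\mathcal E_t]-\mathbb E[T\overline V\mid\mathcal E_{t-1}]$. Take a second deployment that agrees with the first before time $t$ and resamples step $t$ independently. Couple the two afterwards as above, with $p=1$ and $A=[K]$.

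Then $\zeta$ and $\eta$ vanish, and $\Phi_{t+1}\le C\sigma^a/K$. Applying (11) from time $t+1$ onward gives
$$|X_t|\le K\,\mathbb E[\Phi_{T+1}\mid\mathcal E_t]\le C\sigma^C\Big(1+\sum_{s=t+1}^T\mathbb E[O_s\mid\mathcal E_t]\Big).$$
By (10) with $p=1$, we get $(\mathbb EX_t^2)^{1/2}\le C\sigma^C$, after enlarging $C$. Martingale increments are orthogonal, so
$$\mathbb E|\overline V-V|\le C\sigma^C/\sqrt T\le C\sigma^C/\sqrt K.$$
Together with (12), this proves the theorem. ∎
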